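# Nearly Tight Regret–Violation Trade-offs for Online Linear Programming with Congestion Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang, Mannor and Xu study a linear program with $d$ variables, a known cost and $m$ unknown constraints, learned over $T$ rounds through a noisy link function. Their bounds deteriorate with the smallest slope of the link, and are vacuous for a congestion signal that stays flat until a constraint is violated. We consider links with constant slope on the infeasible side and slope of order $\kappa\ge0$ on the feasible side. Suppose that the decision sets may vary, the origin is feasible with constant slack, and $d\gtrsim\log m$. Then, up to logarithmic factors, expected regret $R\lesssim T$ and expected violation $V\ge1$ are achievable together if and only if
$$R\gtrsim d\sqrt T/\kappa,\qquad\text{or}\qquad R\gtrsim d\sqrt{mT}\ \text{ and }\ RV\gtrsim m\,d^{3/2}\,T.$$
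For smooth links with $\kappa>0$, the hard instances satisfy all assumptions of the original model. The second region is attained by a new algorithm, LPUC-SD, which is not computationally efficient.

**Keywords:** Online Learning, Linear Programming, Lower Bounds, Censored Feedback

## 1. Introduction

We ask how much regret and constraint violation are unavoidable in linear programming with unobserved constraints (LPUC). In this model of Yang, Mannor and Xu, a learner submits $\mathbf x$ and sees a noisy value of $f(\mathbf a_i^\top\mathbf x-b_i)$ for each unknown constraint $i$. Their motivating example is a network in which delays reveal overloaded edges. An edge below capacity, however, shows almost no delay however much room is left. The natural link $f$ is therefore nearly flat on the feasible side.

If the slope of $f$ lies between $c_f$ and $1$, their algorithm LPUC-UCB has regret $\tilde O(d\sqrt T/c_f^2)$ and violation $\tilde O(md\sqrt T/c_f^2)$. They compare this with the $\Omega(d\sqrt T)$ bound for linear bandits (Dani et al., 2008). That comparison does not address the dependence on $m$ and $c_f$, or the exchange rate between the two criteria.

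Later work gives reasons to hope for large improvements. With linear feedback and a known safe point, regret $\tilde O(d\sqrt T)$ is possible without violation (Pacchiano et al., 2024; Hutchinson et al., 2024). Sridharan and Yoo (2024) study violation-free learning for general constraint classes. In logistic bandits, the smallest slope can be removed from the leading term of the regret (Faury et al., 2020). In the other direction, Pacchiano et al. (2024) prove a lower bound with leading term $d\sqrt T$. Gangrade et al. (2024) show that either regret or violation is $\Omega(\sqrt T)$, even on well-separated polytopes. Both lower bounds concern linear feedback.

We obtain three results, for varying decision sets and an origin that is feasible with constant slack. The lower bounds need $d\gtrsim\log m$ and apply to regret below a small multiple of $T$.

1. If the feasible-side slope is at most $\kappa$, the regret is $\Omega(d\sqrt T\min\{\sqrt m,1/\kappa\})$, however much violation is allowed. So one cannot have logarithmic dependence on both $m$ and $1/c_f$, although all $m$ constraints report in every round.
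2. Any regret $R$ below the order $d\sqrt T/\kappa$ forces violation $\tilde\Omega(md^{3/2}T/R)$.
3. For congestion links, both bounds are attained up to logarithmic factors. This includes $f(z)=\max\{z,0\}$, where $c_f=0$.

The exponent $3/2$ has a simple reading. Accuracy $\epsilon$ takes about $d^2/\epsilon^2$ informative trials per constraint, and each must overshoot the boundary by about $\epsilon/\sqrt d$. The lower bound shows that no adaptive design does better. The algorithm must achieve this overshoot even though its confidence intervals are $\sqrt d$ times wider.

**Notations:** Vectors and matrices are bold, $\|\cdot\|$ is the Euclidean norm, $\mathbb B$ is the unit ball, and $[z]_+=\max\{z,0\}$. Bounds on the slope of $f$ refer to its difference quotients. The letters $c,C$ denote positive absolute constants that may change between occurrences.

## 2. Problem Setting

In round $t$ the learner sees a set $\mathcal S_t$ and chooses $\mathbf x(t)\in\mathcal S_t$. The benchmark $\mathbf x^*(t)$ solves
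$$\min\ \mathbf c^\top\mathbf x\quad\text{s.t.}\quad \mathbf a_i^\top\mathbf x\le b_i\ \ (i=1,\dots,m),\quad \mathbf x\in\mathcal S_t.$$
Write $\boldsymbol\theta_i=(\mathbf a_i,b_i)$, $\mathbf y(\mathbf x)=(\mathbf x,-1)$, $\mathbf y_t=\mathbf y(\mathbf x(t))$ and $z_i(t)=\boldsymbol\theta_i^\top\mathbf y_t$. We use the following normalized version of LPUC.

1. The cost is known and $\|\mathbf c\|\le1$. Each $\mathcal S_t$ is compact and convex, with $\mathbf 0\in\mathcal S_t\subseteq\mathbb B$.
2. Each $\boldsymbol\theta_i$ lies in a known compact admissible set $\mathcal A_i\subseteq\Theta:=\{(\mathbf a,b):\|\mathbf a\|\le2,\ \frac12\le b\le1\}$. Hence $z_i(t)\in[-3,\frac32]$.
3. The link $f$ is known, non-decreasing and $1$-Lipschitz, with $f(0)=0$.
4. The feedback $r_i(t)$ lies in $[-6,6]$. Its mean, given the past, $\mathcal S_t$ and the learner's current choice, is $f(z_i(t))$. The coordinates may be correlated.

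The two criteria are those of Yang, Mannor and Xu:
$$\mathrm{Regret}(T)=\sum_{t=1}^T|\mathbf c^\top\mathbf x(t)-\mathbf c^\top\mathbf x^*(t)|,\qquad \mathrm{Violation}(T)=\sum_{i=1}^m\sum_{t=1}^T[z_i(t)]_+.$$
Given $d,m,T$ and $f$, a pair $(R,V)$ of positive numbers is *achievable* if some policy has expected regret at most $R$ and expected violation at most $V$ on every instance.

If $v=\max_i[z_i(t)]_+$, then $\mathbf x(t)/(1+2v)$ is feasible. Therefore
$$[\mathbf c^\top\mathbf x^*(t)-\mathbf c^\top\mathbf x(t)]_+\le2\max_i[z_i(t)]_+.\tag{1}$$

We use two classes of links.

- For $0<\omega\le1$, a link is *$\omega$-regular* if it is convex on $(-\infty,0]$ and has slope at least $\frac12$ on $[0,\omega]$.
- For $0\le\kappa\le1$, a *$\kappa$-congestion link* is convex on $(-\infty,0]$, has slope at least $\frac12$ on $[0,\infty)$, and has slope in $[\kappa/2,\kappa]$ on $(-\infty,-T^{-1/2}]$.

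A $\kappa$-congestion link is $1$-regular and has slope at least $\kappa/2$ everywhere. Examples are $\max\{z,\kappa z\}$ and versions of it with a rounded corner. We read $1/0$ as $\infty$.

## 3. Algorithms

Algorithm 1 is LPUC by space dilation (LPUC-SD). It takes an $\omega$-regular link and an accuracy $\epsilon\in[1/T,1/2]$. Put
$$\Lambda=\log(3dm^2T/\omega),\qquad \Gamma=C_1\sqrt d\,\Lambda/\omega,\qquad \rho=1/(4000\Lambda),$$
where the absolute constant $C_1\ge8$ is fixed in Lemma 10. The algorithm has three ingredients.

*Forecasts.* Let $\mathcal N\subseteq\Theta$ be a $1/T$-net with $\log|\mathcal N|\le Cd\Lambda$. In round $t$, let $\hat g_i(\mathbf x)$ be the average of $f(\boldsymbol\theta^\top\mathbf y(\mathbf x))$ over $\boldsymbol\theta\in\mathcal N$, with weights proportional to
$$\exp\Big(-\frac1{162}\sum_{s<t}\big(f(\boldsymbol\theta^\top\mathbf y_s)-r_i(s)\big)^2\Big).$$

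*A ladder of scalings.* Define
$$\alpha_0=\tfrac14,\qquad h_j=(1-\alpha_j)/\Gamma,\qquad \alpha_{j+1}=(1+h_j)\alpha_j.$$
Then $h_{j+1}=(1-\alpha_j/\Gamma)h_j$ and $\alpha_j\uparrow1$. Let $N$ be the first index with $1-\alpha_N\le\epsilon$. Since $h_N\ge\epsilon/(2\Gamma)$ and $(1-1/\Gamma)^\Gamma\ge\frac14$, we have
$$h_j/2\le h_{j+1}\le h_j\le\omega/8\ \text{ for all }j,\qquad h_j\ge\epsilon/(8\Gamma)\ \text{ for }j\le N+\Gamma.\tag{2}$$

*Ellipsoids.* Constraint $i$ has a matrix $\mathbf H_i$ and the confidence set $\mathcal E_i=\{\boldsymbol\theta\in\Theta:\boldsymbol\theta^\top\mathbf H_i\boldsymbol\theta\le\Gamma^2\}$.

**Algorithm 1** (LPUC-SD). Set $\mathbf H_i=\mathbf I_{d+1}$ for all $i$. In each round $t$:

1. Let $\tilde{\mathbf x}$ minimize $\mathbf c^\top\mathbf x$ over $\mathbf x\in\mathcal S_t$ subject to $\min_{\boldsymbol\theta\in\mathcal E_i}\boldsymbol\theta^\top\mathbf y(\mathbf x)\le0$ for every $i$. If some $\mathcal E_i$ is empty, take $\tilde{\mathbf x}=\mathbf 0$.
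2. Let $k_i=\min\{j:\hat g_i(\alpha_j\tilde{\mathbf x})\ge h_j/8\}$, possibly infinite. Let $J=\min\{N,\ \min_i k_i-1\}$.
3. Draw $j\ge J$ with probability $p_j=2^{-(j-J+1)}$. Play $\mathbf x(t)=\alpha_j\tilde{\mathbf x}$.
4. Call constraint $i$ *tested* if $k_i\le J+\Gamma$. For each tested $i$, write $k=k_i$ and $\mathbf y=\mathbf y(\alpha_k\tilde{\mathbf x})$, and set
$$X=h_k\Big(2r_i(t)\mathbf 1\{j=k+1\}-\big(r_i(t)+h_k/8\big)\mathbf 1\{j=k\}\Big),\qquad \mathbf H_i\leftarrow\mathbf H_i+\rho X\,\frac{\mathbf y\mathbf y^\top}{\mathbf y^\top\mathbf H_i^{-1}\mathbf y}.$$

All forecasts at $\alpha_0\tilde{\mathbf x}$ are nonpositive, so $J\ge0$. No constraint is tested when $\tilde{\mathbf x}=\mathbf 0$. Since $|X|\le12h_k\le\frac32$, an update keeps $\mathbf H_i$ positive definite and multiplies its determinant by $1+\rho X$.

The statistic $X$ measures the slope of the feedback at the forecast boundary. A steep slope tightens the ellipsoid in that direction. A flat slope means that the observation was censored, and the ellipsoid is loosened. This loosening keeps noise from excluding the true parameter.

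The rank-one update has the form of Shor's (1970) space dilation. Noisy, indefinite updates of a precision matrix also appear in Lattimore and György (2023). Scaling back an optimistic point follows Hutchinson et al. (2024), and the use of online regression follows Foster and Rakhlin (2020) and Sridharan and Yoo (2024).

The second algorithm covers the violation-free end of the trade-off. It is not new: it combines the rule of Hutchinson et al. (2024) with the estimating equation of Filippi et al. (2010).

**Algorithm 2.** Define $\Lambda$ with $\omega=1$. Let $\beta=C\sqrt{d\Lambda}$, $\mathbf M_t=\mathbf I+\sum_{s<t}\mathbf y_s\mathbf y_s^\top$ and
$$\mathcal C_i=\Big\{\boldsymbol\theta\in\mathcal A_i:\Big\|\sum_{s<t}\big(f(\boldsymbol\theta^\top\mathbf y_s)-r_i(s)\big)\mathbf y_s\Big\|_{\mathbf M_t^{-1}}\le\beta\Big\}.$$
Compute $\tilde{\mathbf x}$ as in Step 1, with $\mathcal C_i$ in place of $\mathcal E_i$. Play $\alpha\tilde{\mathbf x}$ for the largest $\alpha\le1$ that makes this point feasible under every parameter in every $\mathcal C_i$.

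## 4. Performance Guarantees and Their Limits

Theorems 1 and 2 are lower bounds for all policies. Their instances have conditionally independent noise coordinates, and their decision sets contain a common ball about the origin. They satisfy all four assumptions of Yang, Mannor and Xu whenever $f$ has a continuous positive derivative.

**Theorem 1.** *Let $0<\nu\le\frac14$ and $d\ge C\nu^{-2}\log(2m)$. Suppose that $f$ has slope at most $\kappa$ on $[-\frac12-\nu,-\frac12+\nu]$. Then every policy has, on some instance,*
$$\mathbb E\,\mathrm{Regret}(T)\ge c\min\big\{\nu T,\ d\sqrt{mT},\ d\sqrt T/\kappa\big\}.$$
*In this instance, $\boldsymbol\theta^\top\mathbf y(\mathbf x)\in[-\frac12-\nu,\frac12]$ for all admissible $\boldsymbol\theta$ and all $\mathbf x\in\bigcup_t\mathcal S_t$.*

**Theorem 2.** *Let $d\ge C\log(2m)$ and $T\ge16$. Suppose that $f$ has slope at most $\kappa$ on $(-\infty,-T^{-1/2}]$. If $(R,V)$ is achievable and $R\le c\min\{T,\ d\sqrt T/\kappa\}$, then*
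$$R\ge c\,d\sqrt{mT}\qquad\text{and}\qquad RV\ge\frac{c\,m\,d^{3/2}\,T}{\sqrt{\log T}}.$$

The next bound needs no lower bound on the feasible-side slope.

**Theorem 3.** *For every $\omega$-regular link and every $\epsilon\in[1/T,1/2]$, Algorithm 1 satisfies*
$$\mathbb E\,\mathrm{Regret}(T)\le\epsilon T+\frac{Cmd^2\Lambda^4}{\omega^2\epsilon},\qquad \mathbb E\,\mathrm{Violation}(T)\le\frac{Cmd^{3/2}\Lambda^3}{\omega^2\epsilon}.$$

**Proposition 4.** *Suppose that $f$ has slope at least $c_f>0$ on an interval containing all admissible constraint values. Then Algorithm 2 has expected regret at most $Cd\Lambda\sqrt T/c_f$ and expected violation at most $1$.*

Together these determine the achievable region.

**Corollary 5.** *Let $f$ be a $\kappa$-congestion link, $d\ge C\log(2m)$, $T\ge16$, $R\le cT$ and $V\ge1$. Consider the condition*
$$R\ge\gamma\,\frac{d\sqrt T}{\kappa}\qquad\text{or}\qquad\Big(R\ge\gamma\,d\sqrt{mT}\ \text{ and }\ RV\ge\gamma\,md^{3/2}T\Big).$$
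*It is necessary for achievability of $(R,V)$ with $\gamma=c/\sqrt{\log T}$, and sufficient with $\gamma=C\log^3(dmT)$.*

*Proof.* Necessity is Theorem 2. For sufficiency, use Proposition 4 with $c_f=\kappa/2$, or Theorem 3 with $\omega=1$ and $\epsilon=R/(2T)$. ∎

Suppose that $\kappa\ll m^{-1/2}$ and $T$ is large, and ignore logarithms. The smallest regret is then $d\sqrt{mT}$, and the smallest violation at that regret is $\sqrt{mdT}$. Larger regret buys a proportional reduction in violation. If $\kappa>0$, this continues until $R$ reaches $d\sqrt T/\kappa$, where the violation falls from $\kappa m\sqrt{dT}$ to a constant.

The regret barrier also applies to the sigmoid that Yang, Mannor and Xu use in their experiments.

**Corollary 6.** *Let $f(z)=\frac2D\tanh(Dz/2)$ with $D\ge4$, and let $d\ge CD^2\log(2m)$. Consider instances whose admissible values lie in $[-\frac12-\frac1D,\frac12]$, and let $c_f\asymp e^{-D/2}$ be the smallest slope there. Up to factors polynomial in $\log(1/c_f)$ and $\log(dmT)$, the minimax regret is $\min\{T,\ d\sqrt{mT},\ d\sqrt T/c_f\}$.*

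*Proof.* Since $|(\log f')'|\le D$, Theorem 1 applies with $\nu=1/D$ and $\kappa=e^2c_f$. The link is $1/D$-regular. The upper bounds are the trivial bound $2T$, Theorem 3 with $\epsilon=d\sqrt{m/T}$ when this is at most $\frac12$, and Proposition 4. ∎

For the sigmoid, then, $1/c_f$ enters only logarithmically when there is one constraint. It enters linearly, up to logarithms, once there are $c_f^{-2}$ constraints.

## 5. Proofs of the Lower Bounds

### 5.1 The instances

Let a policy have worst-case expected regret at most $R>0$, and put $\epsilon=256R/T$. If $\epsilon>\nu/4$, Theorem 1 is immediate, so assume $\epsilon\le\nu/4$.

Let $n=\lfloor(d-1)/2\rfloor$, which we may assume is at least $45$. Write $\mathbf x=(s,\mathbf u,\mathbf w)\in\mathbb R\times\mathbb R^{d-1-n}\times\mathbb R^n$ and take $\mathbf c^\top\mathbf x=-s$.

For a unit vector $\mathbf e$ and $0\le\tau<1$, the cap $\{\mathbf v:\mathbf v^\top\mathbf e\ge\tau\}$ of the unit sphere in $\mathbb R^n$ has normalized measure at most $e^{-n\tau^2/2}$ (Ball, 1997, Lemma 2.2). Greedy selection therefore gives:

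- unit vectors $\mathbf v_1,\dots,\mathbf v_m\in\mathbb R^{d-1-n}$ with $|\mathbf v_i^\top\mathbf v_{i'}|\le\nu/2$ for $i\ne i'$;
- a finite set $\mathcal P$ of unit vectors in $\mathbb R^n$ with pairwise inner products at most $\frac12$ and $\log|\mathcal P|\ge n/8$.

Draw $\boldsymbol\psi_1,\dots,\boldsymbol\psi_m$ independently and uniformly from $\mathcal P$, and set
$$\mathbf a_i=(0,\mathbf v_i,-2\epsilon\boldsymbol\psi_i),\qquad b_i=\tfrac12.$$
The set $\mathcal A_i$ consists of these $|\mathcal P|$ possibilities.

Independently in each round, draw a uniform index $i_t\in\{1,\dots,m\}$ and a uniformly random subset $W_t\subseteq\mathcal P$. Reveal both, and let $\mathcal S_t$ be defined by
$$\mathbf u\in[0,\tfrac35]\mathbf v_{i_t}+\tfrac\nu4\mathbb B,\qquad -\tfrac14\le s\le\tfrac12\mathbf v_{i_t}^\top\mathbf u+\tfrac1{10},\qquad 2\mathbf w\in\operatorname{conv}(W_t\cup\tfrac12\mathbb B).$$
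Then $\frac\nu4\mathbb B\subseteq\mathcal S_t\subseteq\mathbb B$. The feedback coordinates are conditionally independent, take values $\pm6$, and have means $f(z_i(t))$.

On $\mathcal S_t$, each constraint $i\ne i_t$ takes values in $[-\frac12-\nu,-\frac12+\nu]$, so it is slack. Constraint $i_t$ takes values in $[-\frac12-\nu,\frac12]$.

Let $\chi_t=\mathbf 1\{\boldsymbol\psi_{i_t}\in W_t\}$. The maximum of $2\boldsymbol\psi_{i_t}^\top\mathbf w$ over $\mathcal S_t$ is $(1+\chi_t)/2$. Hence the optimal first coordinate is
$$s^*(t)=\tfrac7{20}+\epsilon(1+\chi_t)/4.\tag{3}$$
Small absolute regret thus requires predicting the optimal value. For the related problem of estimating the value of one fixed linear bandit, see Meisami (2026).

### 5.2 An information inequality

We condition on a noisy copy of the parameters, a standard device in information-theoretic converses. Let
$$\tilde{\boldsymbol\psi}_i=\boldsymbol\psi_i+4\mathbf G_i/\sqrt n,$$
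where the $\mathbf G_i$ are standard Gaussian vectors independent of everything else. The learner never sees this copy.

Let $\tilde z_i(t)$ be $z_i(t)$ computed with $\tilde{\boldsymbol\psi}_i$ in place of $\boldsymbol\psi_i$. Given the parameters and the entire interaction, $\tilde z_i(t)-z_i(t)$ is a centered Gaussian with standard deviation at most
$$\eta:=\frac{4\epsilon}{\sqrt n}=\frac{1024R}{T\sqrt n}.\tag{4}$$
This holds however the learner adapts.

**Lemma 7.** *For any functions $\hat f_i(t)$ of $(\tilde{\boldsymbol\psi},i_t,\mathbf x(t))$,*
$$\sum_{t,i}\mathbb E\big(f(z_i(t))-\hat f_i(t)\big)^2\ge mn.$$

*Proof.* Let $\mathcal H_t$ consist of the learner's random seed and everything revealed in the first $t$ rounds. Let $\pi_i$ be the least error probability in guessing $\boldsymbol\psi_i$ from $\mathcal H_T$, and let $\bar\pi$ be the average of the $\pi_i$.

Condition on $\mathcal H_{t-1}$ and $i_t=i$. Let $\mu$ be the posterior of $\boldsymbol\psi_i$ and $\mu_*$ its largest atom. Given also $W_t$, the probability that $\chi_t=1$ is $\mu(W_t)$. Over the draw of $W_t$, this quantity has mean $\frac12$ and variance at most $\mu_*/4$. So every guess of $\chi_t$ errs with probability at least
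$$\tfrac12-\mathbb E\big|\mu(W_t)-\tfrac12\big|\ge\tfrac12(1-\sqrt{\mu_*})\ge\tfrac14(1-\mu_*).$$

Guess $\chi_t$ by rounding $s(t)$ to the nearer of the two values in (3). A wrong guess means regret at least $\epsilon/8$. Since $\mathbb E(1-\mu_*)\ge\pi_i$, we get $R\ge T\epsilon\bar\pi/32$, that is, $\bar\pi\le\frac18$. Fano's inequality gives
$$H(\boldsymbol\psi\mid\mathcal H_T)\le m\log2+\tfrac m8\log|\mathcal P|.$$

Comparing with the centered Gaussian of covariance $(16/n)\mathbf I$ gives $I(\boldsymbol\psi_i;\tilde{\boldsymbol\psi}_i)\le n/32\le\frac14\log|\mathcal P|$. Consequently
$$I(\boldsymbol\psi;\mathcal H_T\mid\tilde{\boldsymbol\psi})\ge H(\boldsymbol\psi\mid\tilde{\boldsymbol\psi})-H(\boldsymbol\psi\mid\mathcal H_T)\ge m\big(\tfrac58\log|\mathcal P|-\log2\big)\ge\frac{mn}{16}.\tag{5}$$

We may clip $\hat f_i(t)$ to $[-3,3]$, since this only reduces the squared error. For laws on $\{\pm6\}$ with means $g,\hat f\in[-3,3]$, the relative entropy is at most the $\chi^2$ divergence, which is at most $(g-\hat f)^2/27$.

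Expand the left side of (5) by the chain rule. The seed and the pairs $(i_t,W_t)$ contribute nothing. The contribution of $\mathbf r(t)$ is at most the expected relative entropy from its conditional law to the product law with means $\hat f_i(t)$. Thus the sum in the lemma is at least $27mn/16$. ∎

### 5.3 Proof of Theorem 1

For $i=i_t$, take $\hat f_i(t)=f(\tilde z_i(t))$. Its mean squared error is at most $\eta^2$.

For $i\ne i_t$, project $\tilde z_i(t)$ onto $[-\frac12-\nu,-\frac12+\nu]$ before applying $f$. The mean squared error is at most $\kappa^2\eta^2$.

Lemma 7 gives $mn\le T\eta^2(1+m\kappa^2)$. By (4),
$$R^2\ge\frac{mn^2T}{2^{20}(1+m\kappa^2)}.$$
The hard distribution is a mixture of instances of the stated form, which proves the theorem. ∎

### 5.4 Proof of Theorem 2

Take $\nu=\frac14$. If $c$ is small enough, Theorem 1 gives the first conclusion. The hypothesis on $R$ also gives $\epsilon\le\nu/4$ and $T\kappa^2\eta^2\le n/4$.

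Keep the predictors of Section 5.3 for $i\ne i_t$. For $i=i_t$, abbreviate $z=z_i(t)$ and $\tilde z=\tilde z_i(t)$. Put $\zeta=T^{-1/2}$ and split
$$f=f_-+f_+,\qquad f_-(z)=f(\min\{z,-\zeta\}).$$
The function $f_-$ is $\kappa$-Lipschitz. The function $f_+$ is non-decreasing and $1$-Lipschitz, with $0\le f_+(z)\le[z]_++\zeta$.

With $K=2\sqrt{\log T}$, use the deliberately low prediction
$$\hat f_i(t)=f_-(\tilde z)+f_+(\tilde z-K\eta).$$
Let $\Delta=\tilde z-z$ and $Y=f_+(z)-f_+(\tilde z-K\eta)$.

If $|\Delta|\le K\eta$, then $0\le Y\le\min\{2K\eta,[z]_+\}+\zeta$, and so
$$Y^2\le4K\eta[z]_++2/T.$$
Otherwise $|Y|\le2|\Delta|$. By Cauchy–Schwarz and the Gaussian tail bound,
$$\mathbb E\big[4\Delta^2\mathbf 1\{|\Delta|>K\eta\}\big]\le4\sqrt{3\eta^4\cdot2e^{-K^2/2}}\le10\eta^2/T\le1/T.$$
Hence $\sum_t\mathbb EY^2\le4K\eta V+3$. Lemma 7 now yields
$$mn\le2mT\kappa^2\eta^2+8K\eta V+6\le mn/2+8K\eta V+6.$$
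Since $n\ge45$, we obtain $V\ge mn/(32K\eta)$. By (4),
$$RV\ge\frac{mn^{3/2}T}{2^{16}\sqrt{\log T}}.\qquad∎$$

**Remark.** The exponent $3/2$ does not depend on varying sets or on the absolute value in the regret. Let $m=1$ and $V\le R$, and replace every $W_t$ by the whole unit sphere. The decision set is then fixed, and
$$\epsilon\big(1-2\boldsymbol\psi_1^\top\mathbf w(t)\big)\le2[s^*-s(t)]_++[z_1(t)]_+.$$
In some round the right side has mean at most $3R/T<\epsilon/64$. In that round, $2\boldsymbol\psi_1^\top\mathbf w(t)>\frac78$ with probability at least $\frac78$. At most one element of $\mathcal P$ satisfies this inequality, because two distinct elements have a sum of norm at most $\sqrt3<\frac74$. Thus $\pi_1\le\frac18$, and the rest of the proof is unchanged.

## 6. Proofs of the Upper Bounds

Let $\mathbb E_t$ condition on the past and on $\mathcal S_t$, but not on the draw in Step 3. Fix a constraint $i$ and suppress its index. Within a round, write
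$$z_j=\boldsymbol\theta^\top\mathbf y(\alpha_j\tilde{\mathbf x}),\qquad g_j=f(z_j),\qquad \hat g_j=\hat g(\alpha_j\tilde{\mathbf x}).$$
The ladder gives
$$z_{j+1}-z_j=h_j(z_j+b),\qquad |z_j+b|\le2.\tag{6}$$

Define the forecast error and the test weight by
$$e=\sum_{j\ge J}p_j(\hat g_j-g_j)^2,\qquad q=\begin{cases}p_kh_k^2&\text{if the constraint is tested,}\\0&\text{otherwise.}\end{cases}$$
For a tested constraint, the identity $p_{k+1}=p_k/2$ gives
$$\mathbb E_tX=q\phi,\qquad \mathbb E_tX^2\le121q,\qquad\text{where }\ \phi=\frac{g_{k+1}-g_k}{h_k}-\frac18\in[-3,3].\tag{7}$$
We write $e_t,q_t$ when the round matters. We bound the sums of these two quantities, and then charge regret and violation to them.

### 6.1 Forecast errors and a single round

The first lemma is standard.

**Lemma 8.** *With probability at least $1-\exp(-\Lambda)$, we have $\sum_te_t\le Cd\Lambda$.*

*Proof.* Let $U_t=(\hat g(\mathbf x(t))-r(t))^2-(f(z(t))-r(t))^2$. Residuals have absolute value at most $9$, so the square loss is $\frac1{162}$-exp-concave. The weighted average forecaster therefore has total loss at most $162\log|\mathcal N|$ above that of the best net point (Cesa-Bianchi and Lugosi, 2006, Section 3.3). The net approximation adds a constant, so $\sum_tU_t\le Cd\Lambda$.

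Also $\mathbb E_tU_t=e_t$, $\mathbb E_tU_t^2\le324e_t$ and $|U_t|\le108$. The inequality $\exp(u)\le1+u+u^2$ for $|u|\le1$ gives $\mathbb E_t\exp((e_t/2-U_t)/648)\le1$. Apply Markov's inequality to the product over $t$. ∎

**Lemma 9.** *In each round the following hold.*

*(a) If the constraint is tested, then $q\phi\ge q/8-200e$.*

*(b) If it is tested and $\phi>-\frac1{16}$, then $p_kz_k^2\le256(q+e/\omega^2)$.*

*(c) In all cases, $\displaystyle\sum_{j\ge J}p_j[z_j]_+\le\frac{C\Gamma}{\omega\epsilon}(q+e)+4\cdot2^{-\Gamma}$.*

*Proof.* Note that $k\ge J+1$. Suppose that $J\le j<k$ and $z_j\ge h_j/2$. Then $g_j\ge\frac12\min\{z_j,\omega\}\ge h_j/4$, whereas $\hat g_j<h_j/8$. Hence
$$e\ge p_j\min\{z_j,\omega\}^2/16.\tag{8}$$

(a) If $z_k\ge0$ and $z_{k+1}\le\omega$, then (6) and $b\ge\frac12$ give $g_{k+1}-g_k\ge h_k/4$. So $\phi\ge\frac18$.

If $z_k<0$, then $g_k\le0$ while $\hat g_k\ge h_k/8$, so $e\ge q/64$. If $z_{k+1}>\omega$, then $z_{k-1}\ge\omega/2$ by (2) and (6), and (8) gives $e\ge p_k\omega^2/64\ge q$. In both of these cases, $q\phi\ge-3q\ge q/8-200e$.

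(b) If $|z_k|\le8h_k$, then $p_kz_k^2\le64q$.

If $z_k>8h_k$, then $z_{k-1}\ge z_k-4h_k\ge z_k/2$. Since $z_k/2\le1$ and $\omega\le1$, inequality (8) gives $e\ge p_k\omega^2z_k^2/64$.

If $z_k<-8h_k$, then $z_{k+1}\le z_k+h_k<0$. The hypothesis says that $g_{k+1}-g_k>h_k/16$. Thus $z_{k+1}>z_k$, and the chord of $f$ on $[z_k,z_{k+1}]$ has slope above $\frac1{16}$. By convexity, so does the chord on $[z_k,0]$. Hence $g_k\le-|z_k|/16$. Since $\hat g_k>0$, we get $e\ge p_kz_k^2/256$.

(c) Let $l\ge J$ be the first index with $z_l>0$. If there is none, the sum is zero. By (6), the sum is at most
$$\sum_{u\ge0}p_l2^{-u}(z_l+2uh_l)=p_l(2z_l+4h_l).$$
If $l+1>J+\Gamma$, this is at most $4\cdot2^{-\Gamma}$. Otherwise $h_{l+1}\ge\epsilon/(8\Gamma)$ by (2), and there are two cases.

Suppose that $z_l>2h_l$. Then $l=J$, because $z_{l-1}\le0$ would imply $z_l\le h_{l-1}\le2h_l$. The number $\min\{z_l,\omega\}$ is at least $h_l$ and at least $2\omega z_l/3$. So (8) gives $e\ge p_lh_l\omega z_l/24$, and the sum is at most $96e/(\omega h_l)$.

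Suppose that $z_l\le2h_l$. The sum is at most $8p_lh_l\le32p_{l+1}h_{l+1}$. If $k\le l+1$, the constraint is tested and $q\ge p_{l+1}h_{l+1}^2$. If $k>l+1$, then $z_{l+1}\ge h_l/2$ by (6), and (8) gives $e\ge p_{l+1}h_{l+1}^2/64$. Either way, the sum is at most $C(q+e)/h_{l+1}$. ∎

### 6.2 The ellipsoids

**Lemma 10.** *If $C_1$ is large enough, then with probability at least $1-3\exp(-\Lambda)$ the true parameter stays in $\mathcal E$ in every round, and $\sum_t(q_t+e_t)\le Cd\Lambda^2$.*

*Proof.* Put $L=d(\Lambda+\log\Gamma)$. Until the last paragraph, constants do not depend on $C_1$.

*The determinant is bounded.* In an update, write $\sigma^2=\mathbf y^\top\mathbf H^{-1}\mathbf y$. Step 1 provides $\boldsymbol\theta'=(\mathbf a',b')\in\mathcal E$ with $\boldsymbol\theta'^\top\mathbf y(\tilde{\mathbf x})\le0$. Therefore
$$\boldsymbol\theta'^\top\mathbf y\le-(1-\alpha_k)b'\le-\Gamma h_k/2.$$
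Cauchy–Schwarz gives $|\boldsymbol\theta'^\top\mathbf y|\le\Gamma\sigma$, so
$$\sigma\ge h_k/2.\tag{9}$$
By (2), an update increases the trace by at most $4/h_k^2\le256\Gamma^2T^2$. Hence $\log\det\mathbf H\le CL$ at all times.

*The total test weight is small.* Use $(1+u)^{-1}\le1-u+2u^2$ for $|u|\le\frac12$. With (7), Lemma 9(a) and $242\rho\le\frac1{16}$, this gives
$$\mathbb E_t\frac1{1+\rho X}\le\exp(-\rho q_t/16+200\rho e_t).$$
The same inequality holds in untested rounds with $X=0$. Thus
$$\frac{\exp\big(\rho\sum_{s\le t}(q_s/16-200e_s)\big)}{\det\mathbf H},$$
with $\mathbf H$ taken after round $t$, is a nonnegative supermartingale starting at $1$. By Markov's inequality and Lemma 8, with probability at least $1-2\exp(-\Lambda)$,
$$\sum_te_t\le Cd\Lambda\qquad\text{and}\qquad\rho\sum_tq_t\le CL.\tag{10}$$

*The true parameter is retained.* Let $Q=\boldsymbol\theta^\top\mathbf H\boldsymbol\theta$, which starts at no more than $5$. An update changes $Q$ by $\rho\tau X$, where $\tau=z_k^2/\sigma^2\le Q$ by Cauchy–Schwarz.

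Put $\lambda=2\Lambda/\Gamma^2$. While $Q\le\Gamma^2$, we have $\lambda\rho\tau\le1/2000$. Then (7) gives
$$\mathbb E_t\exp(\lambda\rho\tau X)\le\exp\big(\lambda\rho\tau q(\phi+\tfrac1{16})\big).$$
If $\phi\le-\frac1{16}$, the right side is at most $1$. Otherwise (9) and Lemma 9(b) give
$$\tau q(\phi+\tfrac1{16})\le16p_kz_k^2\le C(q+e/\omega^2).$$

It follows that $\exp\big(\lambda Q-C\lambda\rho\sum_{s\le t}(q_s+e_s/\omega^2)\big)$, stopped when $Q$ first exceeds $\Gamma^2$, is a supermartingale. By the maximal inequality, with probability at least $1-\exp(-\Lambda)$,
$$Q\le5+C\rho\sum_{t\le T}(q_t+e_t/\omega^2)+\Gamma^2/2$$
up to and including the stopping time. On the event (10), the right side is at most $CL/\omega^2+\Gamma^2/2$.

Finally, $L\le d(3\Lambda+\log C_1)$ while $\Gamma^2=C_1^2d\Lambda^2/\omega^2$. For a large absolute constant $C_1$, the last bound is at most $\Gamma^2$, so stopping never occurs. With $C_1$ now fixed, (10) gives the claimed sum. ∎

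### 6.3 Proof of Theorem 3

Lemma 10 holds for all $m$ constraints with probability at least $1-1/(mT)$. The complementary event contributes at most a constant to either expectation.

On the good event, Lemma 9(c) gives
$$\sum_{t,i}\mathbb E_t[z_i(t)]_+\le\frac{C\Gamma}{\omega\epsilon}\,md\Lambda^2+4mT\,2^{-\Gamma}\le\frac{Cmd^{3/2}\Lambda^3}{\omega^2\epsilon}.$$
Taking expectations proves the violation bound.

On the same event, $\mathbf x^*(t)$ is feasible in Step 1, so $\mathbf c^\top\tilde{\mathbf x}\le\mathbf c^\top\mathbf x^*(t)$. Hence
$$\mathbf c^\top\mathbf x(t)-\mathbf c^\top\mathbf x^*(t)\le1-\alpha_J=\Gamma h_J.$$
If $J=N$, this is at most $\epsilon$. Otherwise $\Gamma h_J>\epsilon$, and some constraint has $k_i=J+1$. That constraint is tested with $q\ge h_J^2/16$, so
$$\Gamma h_J\le\Gamma^2h_J^2/\epsilon\le16\Gamma^2q/\epsilon.$$
The positive parts of the cost differences therefore sum to at most $\epsilon T+C\Gamma^2md\Lambda^2/\epsilon$. By (1), the negative parts sum to at most twice the violation. This proves the regret bound. ∎

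### 6.4 Proof of Proposition 4

We use Theorem 1 of Abbasi-Yadkori et al. (2011). For conditionally $6$-subgaussian noise $\xi_s$, with probability at least $1-\delta$ and for all $t$,
$$\Big\|\sum_{s<t}\xi_s\mathbf y_s\Big\|_{\mathbf M_t^{-1}}^2\le36\big(\log\det\mathbf M_t+2\log(1/\delta)\big).$$
Take $\delta=\exp(-\Lambda)$. With probability at least $1-1/(3mT)$, every $\mathcal C_i$ always contains $\boldsymbol\theta_i$, and no violation occurs. The expected violation is thus at most $1$.

Let $\boldsymbol\Delta$ be the difference of two elements of $\mathcal C_i$. The slope condition gives
$$c_f\big(\|\boldsymbol\Delta\|_{\mathbf M_t}^2-\|\boldsymbol\Delta\|^2\big)\le2\beta\|\boldsymbol\Delta\|_{\mathbf M_t},$$
so $\|\boldsymbol\Delta\|_{\mathbf M_t}\le C\beta/c_f$.

On the good event, the regret of a round is at most $1-\alpha$. If $\alpha<1$, some $\mathcal C_i$ contains a parameter with value $0$ at $\mathbf y_t$. By the choice of $\tilde{\mathbf x}$, it also contains one with value at most $-(1-\alpha)/2$. Hence $1-\alpha\le C\beta\|\mathbf y_t\|_{\mathbf M_t^{-1}}/c_f$.

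Since $\|\mathbf y_t\|_{\mathbf M_t^{-1}}^2\le2$, we have $\sum_t\|\mathbf y_t\|_{\mathbf M_t^{-1}}^2\le2\log\det\mathbf M_{T+1}\le Cd\Lambda$. Cauchy–Schwarz completes the proof. ∎

## References

Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. In *NIPS*, 2011.

K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*. Cambridge University Press, 1997.

N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

V. Dani, T. P. Hayes, and S. M. Kakade. Stochastic linear optimization under bandit feedback. In *COLT*, 2008.

L. Faury, M. Abeille, C. Calauzènes, and O. Fercoq. Improved optimistic algorithms for logistic bandits. In *ICML*, 2020.

S. Filippi, O. Cappé, A. Garivier, and C. Szepesvári. Parametric bandits: The generalized linear case. In *NIPS*, 2010.

D. J. Foster and A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. In *ICML*, 2020.

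A. Gangrade, T. Chen, and V. Saligrama. Safe linear bandits over unknown polytopes. In *COLT*, 2024. arXiv:2209.13694.

S. Hutchinson, B. Turan, and M. Alizadeh. Directional optimism for safe linear bandits. In *AISTATS*, 2024. arXiv:2308.15006.

T. Lattimore and A. György. A second-order method for stochastic bandit convex optimisation. In *COLT*, 2023.

A. Meisami. Optimal-value estimation in linear bandits: Geometry, randomization, and adaptivity. arXiv:2612.11476, 2026.

A. Pacchiano, M. Ghavamzadeh, and P. Bartlett. Contextual bandits with stage-wise constraints. arXiv:2401.08016, 2024.

N. Z. Shor. Utilization of the operation of space dilatation in the minimization of convex functions. *Cybernetics*, 6, 1970.

K. Sridharan and S. W. W. Yoo. Online learning with unknown constraints. arXiv:2403.04033, 2024.

W. Yang, S. Mannor, and H. Xu. Online linear programming with unobserved constraints. Manuscript.
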